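# Sharp total variation bounds between random-phase multisines and Gaussian noise in nonlinear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-phase multisines are routinely used in place of Gaussian noise to identify nonlinear systems. The usual justification rests on a Volterra series and does not say how much memory the system may have. This paper determines when the substitution is valid. For independent uniform phases, any amplitudes and any finite bank of linear filters, the total variation distance between the filter outputs and the Gaussian vector with the same covariance equals $\min(1,\Delta)$ up to universal constants. Here $\Delta$ is an explicit norm of the fourth cumulant. If the spectrum has bounded variation and is bounded away from zero on the whole band, then $m$ consecutive samples of a multisine of period $N$ are within $O(m^{3/2}/N)$ of Gaussian noise. For a flat spectrum and $m\sim aN^{2/3}$, the distance tends to $\operatorname{erf}\sqrt{a^3/96}$. The results are applied to generalized orthonormal basis functions, to the best linear approximation of fading memory systems, and to pole estimation for Wiener systems with discontinuous nonlinearities.

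## 1 Introduction

Wiener's theory of nonlinear systems is built on Gaussian inputs (Wiener, 1958; Schetzen, 2006). Measurements are often made with random-phase multisines instead, because these are periodic and have a prescribed amplitude spectrum. The method of Tiels and Schoukens (2014) is an example. It estimates the poles of a Wiener system from its best linear approximation (BLA), builds generalized orthonormal basis functions (GOBFs) from these poles, and regresses the output on Hermite polynomials of the GOBF outputs. The first and last steps both exploit that filtered multisines are nearly Gaussian. Accuracy is then gained by enlarging the basis. How many filters, and with which poles, can a multisine drive before some static nonlinearity can tell it apart from Gaussian noise?

The two excitations are known to give the same BLA up to $O(1/N)$, with $N$ the period, for uniformly bounded Volterra series (Schoukens et al., 1998, 2009; Pintelon & Schoukens, 2012). Process noise and feedback are treated in Pintelon et al. (2020). In this theory, nonsmooth systems are reached through mean-square approximation, and the constants depend on the approximating series.

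In probability, the central limit theorem for random trigonometric sums goes back to Salem and Zygmund (1954); see Angst and Poly (2021) for total variation convergence in the scalar case. Expansions in total variation are available for independent sums in fixed dimension (Bally & Caramellino, 2016). In growing dimension there are bounds over convex sets (Fang & Koike, 2020), and entropic bounds for log-concave variables (Bubeck & Ganguly, 2018). Two results for other models have the same form as ours: the optimal fourth moment theorem on a Wiener chaos (Nourdin & Peccati, 2015) and the transition profile for Wishart matrices (Rácz & Richey, 2019). Our proof uses Stein kernels and their higher-order versions (Ledoux et al., 2015; Fathi, 2021), together with Malliavin-type integration by parts over the phases.

Four results are obtained:

- matching upper and lower bounds on the distance to the Gaussian law for any finite filter bank, with constants that do not depend on its size (Theorem 1);
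- for full-band spectra and a period longer than a multiple of the group delay, the order of this distance for GOBFs with arbitrary stable poles (Theorem 2);
- for full-band spectra, equivalence up to memory $o(N^{2/3})$, and an $O(1/N)$ bias when the memory fades as $m^{-\alpha}$ with $\alpha>3/2$; both exponents are sharp for the flat spectrum (Theorems 3 and 4);
- the basis approximation rate of Tiels and Schoukens (2014) for any measurable nonlinearity with polynomial growth and nonzero BLA gain, given the system order and a bound on the pole radius (Theorem 5).

Section 2 fixes the setting and Section 3 proves the main theorem. Section 4 draws the consequences for identification. Disturbances are considered in Section 5, and Section 6 gives two examples. Section 7 concludes.

## 2 Setup

### 2.1 Notation

The Euclidean (Frobenius) norm of a tensor is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$. For a tensor $W$, the contraction of its last indices with $a$ is $W[a]$, and $WM$ applies the matrix $M$ to its last index. The gradient $\nabla$ appends an index. The vector $Z$ is standard Gaussian. The Hermite tensors are defined by $e^{w\cdot x-|w|^2/2}=\sum_i He_i(x)[w^{\otimes i}]/i!$. Standard facts on Hermite expansions are taken from Nourdin and Peccati (2012).

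The total variation distance $d_{TV}$ is the largest difference in the probability of an event. The Hellinger distance is given by $d_H^2=1-\int\sqrt{pq}$. Then $d_H^2\le d_{TV}\le\sqrt2\,d_H$, and by the Cauchy–Schwarz inequality

$$|\mathbb Eh(X)-\mathbb Eh(Y)|\le\sqrt2\,d_H(X,Y)\,\big(\|h(X)\|_2+\|h(Y)\|_2\big).\tag{1}$$

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 The excitation

**Definition 1.** A random-phase multisine of period $N$ is

$$u(t)=2\sum_{0<k<N/2}|U_k|\cos(\omega_kt+\phi_k),\qquad\omega_k=2\pi k/N,$$

with deterministic amplitudes $|U_k|\ge0$ and independent phases $\phi_k$ that are uniform on $[0,2\pi)$.

The next two assumptions are not needed in Section 3.

**Assumption 1.** $|U_k|^2=S(\omega_k)/N$, where $S\ge0$ is even, $2\pi$-periodic and of bounded variation.

**Assumption 2 (full band).** $S\ge S_0>0$ at all frequencies.

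Stationary zero-mean Gaussian noise with power spectrum $S$ is denoted by $u_\infty$.

### 2.3 The filter bank and the Wiener-Schetzen model

Let $x(t)\in\mathbb R^d$ be the steady-state output of a bank of real linear filters with frequency response $F(\omega)\in\mathbb C^d$. Linearly dependent outputs are discarded, so that the covariance $\Sigma_N$ of $x(t)$ is invertible. A Wiener-Schetzen model is $y(t)=g(x(t))$, where $g$ is here only required to be measurable.

Put $\mathbf e(\phi)=\sqrt2(\cos\phi,\sin\phi)^T$ and $A_k=\sqrt2|U_k|\Sigma_N^{-1/2}[\operatorname{Re}F(\omega_k),\,-\operatorname{Im}F(\omega_k)]$. The whitened output at time zero is

$$X=\sum_kA_k\mathbf e(\phi_k),\qquad P_k:=A_kA_k^T,\qquad\sum_kP_k=I.\tag{2}$$

Let $\ell_k=\|P_k\|\le1$ and $\ell=\max_k\ell_k$. Thus $\ell$ is the largest fraction of the power of a linear combination of the outputs that a single line can carry. Let $T$ be the symmetric tensor with $T[w^{\otimes4}]=\sum_k(w^TP_kw)^2$, and define

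$$\Delta^2=\frac3{32}|T|^2=\frac1{32}\sum_{k,l}\Big\{(\operatorname{tr}P_kP_l)^2+2\operatorname{tr}\big((P_kP_l)^2\big)\Big\},\qquad L(x)=-\frac1{16}T[He_4(x)].\tag{3}$$

The fourth cumulant of $X$ is $-\frac32T$, and $\|L(Z)\|_2=\Delta$. All terms in (3) are nonnegative, and $|T|\le\sum_k|P_k|^2$. Hence

$$\sum_k\ell_k^4\le\tfrac{32}3\Delta^2,\qquad\Delta\le\sum_k\ell_k^2.\tag{4}$$

### 2.4 The best linear approximation

For a time-invariant system with output $y$, the BLA at an excited line is the expected ratio of the output and input Fourier coefficients. By stationarity it equals

$$G_N(\omega_k)=\mathbb E\big[y(0)e^{-j\phi_k}\big]/|U_k|.\tag{5}$$

The BLA $G_\infty$ for $u_\infty$ is the cross-power spectrum divided by $S$. If $y=g(x)$ and $\Sigma$ is the covariance of $x$ under $u_\infty$, Bussgang's (1952) theorem gives

$$G_\infty(\omega)=F(\omega)^T\Sigma^{-1}\mathbb E[xy].\tag{6}$$

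## 3 Distance to the Gaussian law (no noise)

All constants in this section are universal. The idea is that the law of $X$ behaves like the Gaussian law reweighted by $e^L$. This is shown in three steps:

1. Convert derivatives with respect to $x$ into derivatives with respect to the phases.
2. Show that the logarithmic gradient of the law of $X$ is close to $-x+\nabla L(x)$.
3. Evaluate the distance with Stein's equation.

### 3.1 Integrate by parts over the phases

Write $\partial_k=\partial/\partial\phi_k$, $X_k=A_k\mathbf e(\phi_k)$ and $V_k=\partial_kX$, so that $\partial_kV_k=-X_k$. Let

$$\tau=\sum_kV_kV_k^T=I+B,\qquad B=\sum_kB_k,\qquad B_k=A_k\,b(\phi_k)A_k^T.$$

Here $b(\phi)=\mathbf e'\mathbf e'^T-I$ is a symmetric orthogonal matrix that contains only the harmonics $e^{\pm2j\phi}$. In particular $\tau\preceq2I$. By (2),

$$\sum_k|A_k^Tw|^2=|w|^2,\qquad\Big|\sum_kA_kw_k\Big|^2\le\sum_k|w_k|^2,\tag{7}$$

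and the same holds when $A_k$ acts on one index of a tensor.

For a smooth tensor-valued function $W$ of the phases, put $DW=(\partial_kW)_k$ and $\|W\|_{(r)}^2=\sum_{i=0}^r\mathbb E|D^iW|^2$. Parseval's identity gives:

- **(P1)** $\|\sum_k\partial_kW_k\|_{(r)}\le\|(W_k)_k\|_{(r+1)}$.
- **(P2)** $\|W\|_{(r)}\le C_{q,r}\|W\|_2$ for trigonometric polynomials of total degree $q$.
- **(P3)** $\|W-\mathbb EW\|_2\le\|DW\|_2$.

Call a phase-dependent linear map $M$ a *multiplier* if $|D^i(Mw)|\le C_i|w|$ for all constant $w$ and all $i\ge0$. Leibniz's rule then gives $\|MW\|_{(r)}\le C_r\|W\|_{(r)}$.

**Lemma 1.** *Let $W$ be smooth and supported in $\{\|B\|\le1/2\}$. For every smooth tensor field $\Psi$ on $\mathbb R^d$ and $i\le4$,*
$$|\mathbb E\langle W,\nabla^i\Psi(X)\rangle|\le C\|W\|_{(i)}\|\Psi(X)\|_2.$$

*Proof.* Since $\partial_k\Psi(X)=\nabla\Psi(X)[V_k]$, integration by parts gives, for any smooth $W$,

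$$\mathbb E\langle W\tau,\nabla\Psi(X)\rangle=-\mathbb E\Big\langle\sum_k\partial_k(W[V_k]),\Psi(X)\Big\rangle.\tag{8}$$

Mixed derivatives of $V_k$ and $B_k$ vanish. By (7), the map $w\mapsto(V_k\cdot w)_k$ is therefore a multiplier, and $|D^i(\tau w)|\le2^i\sqrt\ell\,|w|$ for $i\ge1$. The derivatives of $\tau^{-1}$ are sums of compositions of $\tau^{-1}$ and derivatives of $\tau$. So $\tau^{-1}$ is a multiplier on $\{\|B\|\le1/2\}$.

Apply (8) to $W\tau^{-1}$. This gives $\mathbb E\langle W,\nabla\Psi\rangle=\mathbb E\langle W',\Psi\rangle$, where the support of $W'$ lies in that of $W$ and $\|W'\|_{(r)}\le C_r\|W\|_{(r+1)}$ by (P1). Repeat this $i$ times. ∎

The phases for which $\|B\|$ is large are removed by a smooth weight.

**Lemma 2.** *There is a smooth function $\chi$ of the phases, with values in $[0,1]$ and support in $\{\|B\|\le1/2\}$, such that $|D^i\chi|\le C_i\sqrt\ell$ for $i\ge1$. Outside an event of probability at most $C\ell^2\Delta^2$, it equals one and all its derivatives vanish.*

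*Proof.* For a unit vector $w$, $|D(w^TBw)|^2\le4\sum_k(w^TP_kw)^2\le4\ell$. So $\|B\|$ is Lipschitz in $\phi$ with constant $2\sqrt\ell$. With $\gamma$ a standard Gaussian vector, put
$$\eta(\phi)=e^2\,\mathbb E_\gamma\|B(\phi+\gamma)\|.$$
Since $\mathbb E_\gamma B(\phi+\gamma)=e^{-2}B(\phi)$, we have $\eta\ge\|B\|$. Moreover
$$D^i\eta=e^2\,\mathbb E_\gamma\big[(D\|B\|)(\phi+\gamma)\otimes He_{i-1}(\gamma)\big],$$
so Bessel's inequality gives $|D^i\eta|\le C_i\sqrt\ell$. Take $\chi=\chi_0(\eta)$, with $\chi_0$ a fixed smooth function that falls from one at $1/4$ to zero at $1/2$.

By the Markov and Jensen inequalities, $\mathbb P(\eta>1/4)\le C\,\mathbb E\operatorname{tr}B^{10}$. For symmetric matrices $M_k$ and independent random signs, the matrix Khintchine inequality states that $\mathbb E\operatorname{tr}(\sum\pm M_k)^{10}\le945\operatorname{tr}(\sum M_k^2)^5$ (Buchholz, 2001). The $B_k$ are independent and symmetrically distributed, and $B_k^2\preceq\ell_kP_k$. Hence
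$$\mathbb E\operatorname{tr}B^{10}\le C\operatorname{tr}\Big(\sum_k\ell_kP_k\Big)^5\le C\sum_k\ell_k^5\operatorname{tr}P_k\le C\ell^2\Delta^2.$$
The middle step is Jensen's inequality with the weights $w^TP_kw$, for each unit eigenvector $w$ of $\sum_k\ell_kP_k$. The last step is (4). ∎

**Lemma 3.** *A tensor-valued polynomial $p$ satisfies $\|p(X)\|_2\le C\|p(Z)\|_2$ if its degree is at most $3$, and $\|p(X)\|_2\le C(1+\Delta)\|p(Z)\|_2$ if its degree is at most $6$. Moreover, $\mathbb EL(X)=\Delta^2$ and $\operatorname{Var}L(X)\le C\Delta^2$.*

*Proof.* With $s_k=w^TP_kw$ and $I_0$ the modified Bessel function,
$$\mathbb Ee^{w\cdot X-|w|^2/2}=\prod_ke^{-s_k/2}I_0(\sqrt{2s_k})=1-\frac1{16}\sum_ks_k^2+\frac1{72}\sum_ks_k^3+O(|w|^8).$$
Thus $\mathbb EHe_i(X)=0$ for $i=1,2,3,5$, while $\mathbb EHe_4(X)=-\frac32T$ and $|\mathbb EHe_6(X)|^2\le C\sum_{k,l}(\operatorname{tr}P_kP_l)^3\le C\Delta^2$. This gives $\mathbb EL(X)=\Delta^2$. Expanding $p$ in Hermite tensors also shows that $|\mathbb Ep(X)|$ obeys the stated bounds.

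By (P3) and $\tau\preceq2I$, the variance of $p(X)$ is at most $2\|\nabla p(X)\|_2^2$. Since $\|\nabla p(Z)\|_2\le\sqrt6\|p(Z)\|_2$, induction on the degree proves both inequalities. The variance bound follows because $\nabla L$ is cubic. ∎

### 3.2 Identify the logarithmic gradient

**Lemma 4.** *For every smooth vector field $v$ on $\mathbb R^d$,*
$$\Big|\mathbb E\,\chi\big\{(X-\nabla L(X))\cdot v(X)-\operatorname{div}v(X)\big\}\Big|\le C\sqrt\ell\,\Delta\,\|v(X)\|_2.$$

*Proof.* Call $W$ *negligible* if it is supported in $\{\|B\|\le1/2\}$ and $\|W\|_{(4)}\le C\sqrt\ell\,\Delta$. By Lemma 1, a term $\mathbb E\langle W,\nabla^iv(X)\rangle$ with $W$ negligible and $i\le4$ may be discarded.

*Step 1: expand in each phase.* Put $Q_k^1=X_k$. Recursively, let $J_k^i$ be the zero-mean primitive of $Q_k^i-\mathbb EQ_k^i$ with respect to $\phi_k$, and let $Q_k^{i+1}=-J_k^i\otimes V_k$. Both $Q_k^i$ and $J_k^i$ equal $A_k^{\otimes i}$ applied to a fixed trigonometric polynomial in $\phi_k$. Integration by parts in $\phi_k$ gives

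$$\mathbb E\chi\langle Q_k^i,\nabla^{i-1}v\rangle=\mathbb E\chi\langle\mathbb EQ_k^i,\nabla^{i-1}v\rangle+\mathbb E\chi\langle Q_k^{i+1},\nabla^iv\rangle-\mathbb E\,\partial_k\chi\langle J_k^i,\nabla^{i-1}v\rangle.\tag{9}$$

For odd $i$, $Q_k^i$ has only odd harmonics, so its mean is zero. Next, $Q_k^2=V_k\otimes V_k$ has mean $P_k$, and $J_k^2=\frac14\partial_k(X_k\otimes X_k)$. One more integration by parts gives $\mathbb EQ_k^4=-\mathbb E[J_k^2\otimes V_k\otimes X_k]$. For vectors $a,w$, write $a\cdot X_k=\sqrt2\operatorname{Re}(\alpha e^{j\phi_k})$ and $w\cdot X_k=\sqrt2\operatorname{Re}(\beta e^{j\phi_k})$. Then
$$\mathbb EQ_k^4[a\otimes w^{\otimes3}]=-\tfrac14|\beta|^2\operatorname{Re}(\alpha\bar\beta)=-\tfrac14(a^TP_kw)(w^TP_kw).$$
The sum over $k$ is $-\frac14T[a\otimes w^{\otimes3}]$. This determines the pairing with $\nabla^3v$, which is symmetric in its last three indices.

Sum (9) over $k$ and over $i=1,\dots,4$. The $Q_k^5$ are independent and centered, so $\|\sum_kQ_k^5\|_2^2\le C\sum_k\ell_k^5\le C\ell\Delta^2$. By (P2), $\chi\sum_kQ_k^5$ is negligible. By (7), the map $(s_k)_k\mapsto\sum_ks_kJ_k^i$ is a multiplier, so $\sum_k\partial_k\chi\,J_k^i$ is negligible by Lemma 2. Up to discarded terms,

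$$\mathbb E\chi\{X\cdot v-\operatorname{div}v\}=-\tfrac14\mathbb E\chi\langle T,\nabla^3v\rangle.\tag{10}$$

*Step 2: remove the three derivatives.* Let $T_i=T[He_i(X)]$. As polynomials in $X$, these satisfy $\nabla T_i=iT_{i-1}$ and $T_{i+1}=T_i[X]-iT_{i-1}[I]$. Lemma 3 and (P2) give $\|T_i\|_{(r)}\le C_r\Delta$ for $i\le3$. For $i=0,1,2$, use (8) with $W=\chi T_i$ and $\Psi=\nabla^{2-i}v$:
$$\mathbb E\chi\langle T_i,\nabla\Psi\rangle=\mathbb E\chi\langle T_{i+1},\Psi\rangle-\mathbb E\langle\chi T_iB,\nabla\Psi\rangle-\mathbb E\Big\langle i\chi T_{i-1}[B]+T_i\Big[\sum_k\partial_k\chi\,V_k\Big],\Psi\Big\rangle.$$
We check that the three new coefficients are negligible.

First, $B_k=\partial_kJ_k^2$, so
$$T_iB=\sum_k\partial_k(T_iJ_k^2)-\sum_k(\partial_kT_i)J_k^2.$$
The matrix $J_k^2$ has two factors $A_k$. Bound one by $\sqrt\ell$ and apply (7) to the other, using (P1) for the first sum. This gives $\|T_iB\|_2\le C\sqrt\ell\,\|T_i\|_{(1)}$, and (P2) applies.

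Second, for $i=1,2$, the terms $T_{i-1}[B_k]$ have disjoint Fourier supports for different $k$. By (7), $\sum_k|T_{i-1}[B_k]|^2\le2\ell|T_{i-1}|^2$. Hence $\|T_{i-1}[B]\|_2\le C\sqrt\ell\,\Delta$, and (P2) applies again.

Third, the vector $\sum_k\partial_k\chi\,V_k$ and its derivatives are bounded by $C\sqrt\ell$, by Lemma 2 and (7).

The right-hand side of (10) may therefore be replaced by $-\frac14\mathbb E[\chi T_3\cdot v]=\mathbb E[\chi\nabla L\cdot v]$. ∎

The same expansion gives a Bussgang theorem for each line of the multisine.

**Lemma 5.** *If $y=g(x)$ is square integrable, then at every excited line*
$$\big|G_N(\omega_k)-F(\omega_k)^T\Sigma_N^{-1}\mathbb E[xy]\big|\le C\sqrt\ell\,(\ell+\Delta)\,\|y\|_2/|U_k|.$$

*Proof.* Write $y(0)=h(X)$. By density, $h$ may be taken smooth. By (5) and the definition of $A_k$, it suffices to bound $\mathbb E[h(X)\,a\cdot(\mathbf e(\phi_k)-A_k^TX)]$ by $C\sqrt\ell(\ell+\Delta)\|y\|_2$ for unit vectors $a\in\mathbb R^2$.

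Apply (9) for $i=1,2,3$, with $h$ in place of $v$ and starting from $Q_k^1=a\cdot\mathbf e(\phi_k)$. The only nonzero mean is $\mathbb EQ_k^2=A_ka$, and the remainder $Q_k^4$ has three factors $A_k$. Lemmas 1 and 2 give
$$\big|\mathbb E[\chi h\,a\cdot\mathbf e(\phi_k)]-\mathbb E[\chi\,A_ka\cdot\nabla h]\big|\le C(\ell^{3/2}+\ell\Delta)\|y\|_2.$$
Lemma 4 with $v=hA_ka$, together with $\|\nabla L(X)\|_2\le C\Delta$, replaces the second expectation by $\mathbb E[\chi h\,A_ka\cdot X]$ at a cost of $C\sqrt\ell\,\Delta\|y\|_2$. Finally, $\|A_ka\cdot X\|_4\le C\sqrt\ell$. By Hölder's inequality and Lemma 2, removing $\chi$ costs at most $C(\ell\Delta+\sqrt\ell\sqrt{\ell\Delta})\|y\|_2$. ∎

### 3.3 Evaluate the distance

**Theorem 1.** *Let $X$ be any random vector of the form (2).*

*(a) With universal constants,*
$$c\min(1,\Delta)\le d_{TV}(X,Z)\le\sqrt2\,d_H(X,Z)\le C\Delta,\qquad d_{TV}(X,Z)\ge1-C/\Delta^2.$$

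*(b) For every measurable $h$ with $|h|\le1$,*
$$\big|\mathbb Eh(X)-\mathbb E[h(Z)(1+L(Z))]\big|\le C\Delta^{5/4}.$$

*(c) Along any sequence of such vectors with $\ell\to0$,*
$$d_{TV}(X,Z)-\operatorname{erf}\big(\Delta/\sqrt8\big)\to0.$$

*Proof.* Total variation norms can be tested on smooth, compactly supported $h$ with $|h|\le1$. For such $h$, the field
$$v_h(x)=\int_0^\infty\nabla_x\,\mathbb Eh\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)\,dt$$
solves Stein's equation $x\cdot v_h-\operatorname{div}v_h=h-\mathbb Eh(Z)$. It satisfies $|v_h|\le\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2$. Lemmas 2 and 4 give

$$\big|\mathbb Eh(X)-\mathbb Eh(Z)-\mathbb E[\chi\nabla L(X)\cdot v_h(X)]\big|\le C\sqrt\ell\,\Delta.\tag{11}$$

*Upper bounds.* Since $\|\nabla L(X)\|_2\le C\Delta$, (11) yields $d_{TV}\le C_1\Delta$. A stack of $M$ independent copies of $X$ is again of the form (2), with $\Delta$ replaced by $\sqrt M\Delta$. If $2C_1\Delta\le1$, take $M=\lfloor(2C_1\Delta)^{-2}\rfloor$. The stack is then within $1/2$ of Gaussian in total variation, so $(1-d_H^2)^M\ge1/2$. Hence $d_H\le C\Delta$. For larger $\Delta$ this bound is trivial.

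*Part (b).* Removing $\chi$ from (11) costs at most $C\Delta^2$. By (1), so does replacing $X$ by $Z$ in the last expectation. Gaussian integration by parts gives $\mathbb E[\nabla L(Z)\cdot v_h(Z)]=\mathbb E[L(Z)h(Z)]$. As $\sqrt\ell\le C\Delta^{1/4}$ by (4), this proves (b) for $\Delta\le1$. For $\Delta>1$, the left-hand side of (b) is at most $2+\Delta$.

*Lower bounds.* Hypercontractivity gives $\|L(Z)\|_4\le9\Delta$, and thus $\|L(Z)\|_1\ge\Delta/81$. By (b), $d_{TV}\ge c\Delta$ when $\Delta$ is below a universal $\Delta_0>0$. For $\Delta\ge\Delta_0$, Lemma 3 and (1) with $h=L$ give $\Delta^2\le Cd_H(\Delta^2+\Delta)$, so $d_{TV}\ge d_H^2\ge c$. Chebyshev's inequality for the event $\{L>\Delta^2/2\}$ gives the last bound in (a).

*Part (c).* Passing to subsequences and using (a), assume that $\Delta\to\delta\in(0,\infty)$. Each summand of $T$ is $A_k^{\otimes4}$ applied to a fixed tensor. By (7), $T$ has operator norm at most $C\ell$ as a map from tensors of order $r$ to tensors of order $4-r$, for $r=1,2,3$. Its contraction with itself over $r$ indices therefore has norm at most $C\ell\Delta$. The Hermite product formula then gives
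$$\big\||\nabla L(Z)|^2-4\Delta^2\big\|_2\le C\ell\Delta.$$
By Lemma 3, $|\nabla L(X)|^2\to4\delta^2$ in $L^2$.

Apply Lemma 4 to $v=q(L)\nabla L$, with $q$ smooth and compactly supported. Since $x\cdot\nabla L-\operatorname{div}\nabla L=4L$, we obtain, with $L$ evaluated at $X$,
$$\mathbb E\big[(L-\delta^2)q(L)-\delta^2q'(L)\big]\to0.$$
The laws of $L(X)$ are tight, and this identity characterizes the normal law. So $L(X)$ converges in distribution to $\Lambda\sim\mathcal N(\delta^2,\delta^2)$.

Now let $0\le q\le1$ equal one on $[-R,R]$, vanish outside $[-R-1,R+1]$, and satisfy $|q'|\le2$. Put $\rho=q(L)e^{\delta^2/2-L}$. Lemma 4 with $v=\rho v_h$ gives, uniformly in $h$,
$$\big|\mathbb E[\rho(X)h(X)]-\mathbb E\rho(X)\,\mathbb Eh(Z)\big|\le C\delta\,\big\|q'(\Lambda)e^{\delta^2/2-\Lambda}\big\|_2+o(1).$$
Take the limit along the sequence, and then let $R\to\infty$. The right-hand side tends to zero and $\mathbb E\rho(X)$ tends to one. The law of $X$ weighted by $\rho$ thus approaches the law of $Z$ in total variation. It follows that
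$$d_{TV}(X,Z)\to\tfrac12\mathbb E\big|1-e^{\delta^2/2-\Lambda}\big|.$$
This is the distance between $\mathcal N(0,\delta^2)$ and $\mathcal N(\delta^2,\delta^2)$, which equals $\operatorname{erf}(\delta/\sqrt8)$. ∎

Theorem 1 reduces the worst case over all bounded static nonlinearities to one number, which (3) expresses in the amplitudes and the filter responses.

## 4 Consequences for identification

Unless stated otherwise, constants now depend only on $S$.

### 4.1 GOBFs with arbitrary poles

Let $\xi_1,\dots,\xi_n$ be poles in the open unit disc, closed under conjugation and with repetitions allowed. Consider the bank (Heuberger et al., 2005)
$$F_0=1,\qquad F_l(z)=\frac{\sqrt{1-|\xi_l|^2}}{z-\xi_l}\prod_{i<l}\frac{1-\xi_i^*z}{z-\xi_i}.$$
Distances depend only on the span of these filters, so $F$ is taken to be a real orthonormal basis of it. Integrals over frequency are normalized by $1/2\pi$. Define
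$$\psi(\omega)=|F(\omega)|^2=1+\sum_{l=1}^n\frac{1-|\xi_l|^2}{|e^{j\omega}-\xi_l|^2},\qquad\psi_{\max}=\max_\omega\psi(\omega),\qquad\kappa^2=\int\psi^3.$$
The function $\psi$ is the group delay of the all-pass filter that generates the basis.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a universal $C_0$ such that, for every choice of poles:*

*(a) If $N\ge C_0\psi_{\max}$, then $\Delta\asymp\kappa/N$ and $\ell\le C\psi_{\max}/N$.*

*(b) For all $N$, the laws of $x(0)$ under $u$ and $u_\infty$ are within Hellinger distance $C\kappa/N$.*

*(c) If $N\ge C_0\psi_{\max}$, and $y=g(x)$ satisfies $\|y\|_4\le1$ under both inputs, then*
$$\max_k|G_N(\omega_k)-G_\infty(\omega_k)|\le C\sqrt{\psi_{\max}}\,\kappa/N.$$

*Proof.* Let $\mathcal K$ be the span of the bank. Appendix A gives a space $\mathcal K_2$ that contains $\mathcal K$ and all products of two of its elements, and shows that

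$$|f(\omega)|^2\le2\psi(\omega)\|f\|_2^2,\quad\|f'\|_2\le\sqrt8\,\psi_{\max}\|f\|_2\quad(f\in\mathcal K_2),\qquad\int|F'|^2\le2\kappa^2.\tag{12}$$

(a) The error of an $N$-point Riemann sum is at most the variation of the integrand divided by $N$. At most two grid points, DC and Nyquist, are not excited. For $C_0$ large, (12) thus gives
$$\frac1N\sum_{0<|k|<N/2}|f(\omega_k)|^2\asymp\|f\|_2^2\qquad(f\in\mathcal K_2).$$
Hence $cI\preceq\Sigma_N\preceq CI$. This bounds $\ell$, and shows that whitening changes $|T|$ by a bounded factor.

Let $K(\omega,\nu)=F(\nu)^*F(\omega)$. Before whitening, $\operatorname{tr}P_kP_l\asymp N^{-2}\sum_\pm|K(\omega_k,\pm\omega_l)|^2$. Use (3), the bound $\operatorname{tr}((P_kP_l)^2)\le(\operatorname{tr}P_kP_l)^2$, and the sampling estimate for $K^2$ in each variable. This gives
$$\Delta^2\asymp N^{-2}\iint|K|^4.$$
The first bound in (12), applied to $f=K(\cdot,\nu)^2$ at $\omega=\nu$, gives $\int|K(\cdot,\nu)|^4\ge\psi(\nu)^3/2$. In the other direction, $|K|^2\le(\psi(\omega)^2+\psi(\nu)^2)/2$ and $\int|K(\cdot,\nu)|^2=\psi(\nu)$. Therefore $\kappa^2/2\le\iint|K|^4\le\kappa^2$.

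(b) Let $q=F^*MF$, with $M$ a matrix and $|M|=1$. Orthonormality gives $\int|MF|^2=\int|M^*F|^2=1$. Hence $\int|q|\le\kappa$ and, by (12), $\int|q'|\le C\kappa$. So the maximum and the variation of $q$ are at most $C\kappa$. The choice $M=F(\omega)F(\omega)^*/\psi(\omega)$ shows that $\psi_{\max}\le C\kappa$. The Riemann sum bound for $Sq$, maximized over $M$, gives

$$|\Sigma_N-\Sigma|\le C\kappa/N.\tag{13}$$

The claim is trivial unless $\kappa/N$ is small, and then (a) applies. The two Gaussian laws with covariances $\Sigma_N,\Sigma\succeq cI$ are within Hellinger distance $C|\Sigma_N-\Sigma|$. Theorem 1 completes the proof.

(c) By Lemma 5 and (a), $G_N(\omega_k)$ is within the claimed error of $F(\omega_k)^T\Sigma_N^{-1}\mathbb E[xy]$. For unit vectors $w$, $\|(w\cdot x)y\|_2\le C$ under both inputs. By (1) and (b), the two values of $\mathbb E[xy]$ differ by at most $C\kappa/N$. Now use (6), (13) and $|F|\le\sqrt{\psi_{\max}}$. ∎

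If a fixed set of poles is repeated $n_{rep}$ times, then $\kappa$ grows as $n_{rep}^{3/2}$. The outputs remain asymptotically Gaussian as long as $n_{rep}=o(N^{2/3})$.

### 4.2 Systems with finite or fading memory

With $m-1$ poles at the origin, the bank returns the last $m$ input samples, and $\psi=m$.

**Theorem 3.** *Under Assumptions 1 and 2, the laws of $m$ consecutive samples of $u$ and of $u_\infty$ satisfy $d_H\le Cm^{3/2}/N$. If $S=1$, $N\to\infty$ and $m/N^{2/3}\to a\in[0,\infty]$, then*
$$d_{TV}\to\operatorname{erf}\sqrt{a^3/96}.$$

*Proof.* The first claim is Theorem 2(b), and it covers $a=0$. Let $S=1$ and $0<a<\infty$. Only the missing DC and Nyquist lines contribute to $\Sigma_N-I$, so $|\Sigma_N-I|\le2m/N\to0$. Whitening therefore has no effect in the limit. Also $\ell\to0$.

Before whitening, $T[w^{\otimes4}]=2N^{-2}\sum_{0<|k|<N/2}|\hat w(\omega_k)|^4$, with $\hat w$ the Fourier transform of $w\in\mathbb R^m$. Restoring the missing lines changes $T$ by at most $4m^2/N^2$ in norm. For $N>2m$, the resulting tensor has entries
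$$\frac2{3N}\big(1_{t_1+t_2=t_3+t_4}+1_{t_1+t_3=t_2+t_4}+1_{t_1+t_4=t_2+t_3}\big).$$
Each equation has $(2m^3+m)/3$ solutions, and any two have $m^2$ common solutions. So $|T|^2\to8a^3/9$ and $\Delta^2\to a^3/12$. Apply Theorem 1(c). The case $a=\infty$ follows because $d_{TV}$ is nondecreasing in $m$. ∎

**Definition 2.** A measurable functional $h$ of $u(0),u(-1),\dots$ *fades at order $\alpha>0$ in $L^p$* if there are measurable functions $h_m$ of the last $m$ samples such that $\|h\|_p\le1$ and $\|h-h_m\|_p\le m^{-\alpha}$ for all $m\ge1$, under both $u$ and $u_\infty$.

The functional can be an output, an input-output product, or a squared model error.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Constants may also depend on $\alpha$.*

*(a) If $h$ fades at order $\alpha$ in $L^2$, then $|\mathbb Eh(u)-\mathbb Eh(u_\infty)|$ is at most $C/N$ for $\alpha>3/2$, and at most $CN^{-2\alpha/3}$ for $\alpha<3/2$.*

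*(b) For $S=1$ and each $\alpha<3/2$, there is a system whose output fades at order $\alpha$ in $L^\infty$, and for which the two values of $\mathbb E[y(0)u(0)]$ differ by at least $cN^{-2\alpha/3}$ for infinitely many $N$.*

*(c) If the output $y(0)$ of a system fades at order $\alpha>2$ in $L^4$, then $\max_k|G_N(\omega_k)-G_\infty(\omega_k)|\le C/N$.*

*Proof.* (a) Write $h=h_1+\sum_m(h_m-h_{m/2})+(h-h_M)$, where $m=2,4,\dots,M$ and $M\asymp N^{2/3}$. By (1) and Theorem 3, the piece with memory $m$ contributes at most $Cm^{3/2-\alpha}/N$. The last term contributes at most $2M^{-\alpha}$. Sum these bounds.

(b) Take $N_i=8^i$ and $m_i=4^i$. Let $E_i\subset\mathbb R^{m_i}$ be the positive set of the difference between the multisine law and the Gaussian law. By Theorem 3, its mass under this difference tends to a positive limit. Since $u(0)$ is asymptotically normal, at most half of that mass lies in $\{|u(0)|\le s\}$, for a small fixed $s>0$ and large $i$. So the two expectations of $|u(0)|1_{E_i}$ differ by at least $c$. Define
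$$y(0)=c_\alpha\operatorname{sign}(u(0))\sum_i\sigma_im_i^{-\alpha}1_{E_i},\qquad\sigma_i=\pm1.$$
For small $c_\alpha$, this output fades at order $\alpha$ in $L^\infty$. Choose the signs independently at random. For each large $i$, the discrepancy at $N=N_i$ is at least $cm_i^{-\alpha}$ with probability at least $1/2$. With probability at least $1/2$ this happens infinitely often, so a suitable sign sequence exists.

(c) Use the decomposition in (a) with $M\asymp N$ and $M\le N/C_0$. By Theorem 2(c), the piece with memory $m$ contributes at most $Cm^{2-\alpha}/N$. By (5), the remainder contributes at most $CN^{1/2-\alpha}$ to $G_N$. By (6), each further dyadic piece contributes at most $Cm^{1/2-\alpha}$ to $G_\infty$. The total is at most $C/N$. ∎

### 4.3 Pole estimates from a single period

An experiment averages over time for one realization of the phases. Let $X(t)=\Sigma_N^{-1/2}x(t)$.

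**Lemma 6.** *For any amplitudes and any bank, with $\lambda=\sum_k\ell_k^2$ and a universal $C$,*
$$\mathbb E\Big|\frac1N\sum_{t=0}^{N-1}h(X(t))-\mathbb Eh(Z)\Big|^2\le C\lambda\big(\|h(X)\|_4^2+\|h(Z)\|_4^2\big).$$

*Proof.* We may assume that $\mathbb Eh(Z)=0$ and that both norms are at most one. The left-hand side is the average over $t$ of $\mathbb E[h(X(0))h(X(t))]$. Let $R(t)=\mathbb E[X(t)X(0)^T]$. By orthogonality of the lines, $R(t)$ has average zero and $|R(t)|^2$ has average at most $2\lambda$. So $\|R(t)\|>1/2$ for at most a fraction $8\lambda$ of the lags.

At any other lag, $(X(0),X(t))$ is the output of a bank with covariance at least $I/2$. Its values of $\ell_k$ are at most four times the original ones, so its $\Delta$ is at most $C\lambda$ by (4). By (1) and Theorem 1, replacing every pair by the Gaussian pair with the same covariance changes the average by at most $C\lambda$.

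For the Gaussian pair, the Hermite expansion gives the expectation $h_1^TR(t)h_1$, with $h_1=\mathbb E[Zh(Z)]$, up to an error of at most $\|R(t)\|^2$. The average of this is at most $2\lambda$. ∎

Consider now a Wiener system $y=f(x)$, $x=G(z)u$. Here $G=b/a$ is a proper real rational function in lowest terms, $a$ is monic of known degree $n_p$, and the poles lie in a known disc $|z|\le r<1$. Let $\hat G_k$ be the ratio of the output and input Fourier coefficients over one period. As in Tiels and Schoukens (2014), fit a model by minimizing
$$\sum_kw_k\big|\hat G_k-(\hat b/\hat a)(e^{j\omega_k})\big|^2$$
over the excited lines, with deterministic weights $w_k\asymp1$. The minimum is taken over real proper models with $\hat a$ monic of degree $n_p$ and roots in $|z|\le r$.

**Theorem 5.** *Let Assumption 1 hold, with $S$ nonzero on an interval and bounded away from zero wherever it is nonzero. Let $f$ be measurable with polynomial growth, and put $c_{BLA}=\mathbb E[xf(x)]/\mathbb Ex^2$ under $u_\infty$. Then, uniformly over the excited lines,*
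$$G_N(\omega_k)=c_{BLA}G(e^{j\omega_k})+O(1/N).$$
*If $c_{BLA}\ne0$, then $\hat a-a=O_p(N^{-1/2})$. In that case, for each fixed $n_{rep}$, the $H_\infty$ distance from $G$ to the span of $F_0$ and the GOBFs with $n_{rep}$ repetitions of the roots of $\hat a$ is $O_p(N^{-n_{rep}/2})$.*

*Proof.* Constants may depend on the system and the fitting criterion. For the bank that consists of $G$ alone, $\ell$, $\Delta$ and $|\Sigma_N-\Sigma|$ are $O(1/N)$. All moments of $x$ are bounded uniformly in $N$, because $I_0(s)\le e^{s^2/4}$. The first claim follows as in Theorem 2(b) and (c).

Let $H=\hat b/\hat a-c_{BLA}G=p/(a\hat a)$, and let $|p|$ be the norm of the coefficients of $p$. The impulse response of $H$ satisfies $|H_s|\le C|p|r_1^s$, for a fixed $r_1\in(r,1)$. The excited lines fill an interval, and the fit is at least as good as $c_{BLA}G$. For large $N$, it follows that

$$c|p|^2\le\frac1N\sum_kw_k|H(e^{j\omega_k})|^2\le\sum_{s\ge0}H_s\epsilon_s,\tag{14}$$

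where, by Parseval's identity,
$$\epsilon_s=\frac2N\operatorname{Re}\sum_kw_k\big(\hat G_k-c_{BLA}G(e^{j\omega_k})\big)e^{j\omega_ks}=\frac1N\sum_t\big(f(x(t))-c_{BLA}x(t)\big)z_s(t).$$
Here $z_s$ is $u$ filtered with the bounded response $w_ke^{-j\omega_ks}/S(\omega_k)$.

Let $\tilde x$ be $u$ filtered with the response $jG$ at positive frequencies. It is uncorrelated with $x$ and has the same variance. Write $z_s=(z_s+M\tilde x)-M\tilde x$. For a large fixed $M$, each of these two signals $z$ forms with $x$ a bank whose covariance is bounded above and below, uniformly in $s$ and in large $N$. For these banks $\lambda=O(1/N)$. The Gaussian mean of $(f(x)-c_{BLA}x)z$ is a bounded multiple of that of $(f(x)-c_{BLA}x)x$, which is $O(1/N)$. Lemma 6 gives $\mathbb E\epsilon_s^2\le C/N$ for all $s$. By (14), $|p|=O_p(N^{-1/2})$.

Now $p=(\hat b-c_{BLA}b)a-c_{BLA}b(\hat a-a)$. Since $a$ and $b$ are coprime and $\deg(\hat a-a)<n_p$, this linear relation gives $|\hat a-a|\le C|p|$. With $\theta=(\hat a-a)/\hat a$,
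$$G=\frac b{\hat a}\sum_{i=0}^{n_{rep}-1}\theta^i+G\,\theta^{n_{rep}}.$$
The first term is proper with denominator $\hat a^{n_{rep}}$, so it lies in the span. The second is $O_p(N^{-n_{rep}/2})$ in $H_\infty$. ∎

Theorem 5 covers relays, quantizers and saturations, as well as repeated poles and band-limited inputs.

**Remark 1.** The condition $c_{BLA}\ne0$ does not follow from $f$ being non-even. It fails for $f(x)=x^3-3x$ when $x$ has unit variance.

## 5 Noise analysis

Suppose that the disturbances and the initial state are independent of the excitation. Adjoining independent variables and applying a measurable map cannot increase $d_H$. Under Assumptions 1 and 2, Theorem 3 therefore applies to any causal system that is started at time zero: the joint laws of its first $m$ input and output samples under $u$ and $u_\infty$ are within $Cm^{3/2}/N$. This includes systems with process noise, feedback or hysteresis, and it needs no stability assumption. The same bound holds for any estimate computed from those samples.

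Theorem 5 remains valid with additive output noise that is independent of $u$, has zero mean and has a bounded spectrum. Such noise adds a term of variance $O(1/N)$ to each $\epsilon_s$.

## 6 Illustration

### 6.1 Example 1: flat full-band multisine

Let $S=1$ and $N=65536$. The limit formula of Theorem 3, evaluated at $a=m/N^{2/3}$, gives the following values. They are asymptotic predictions, not simulation results.

| $m$ | 256 | 1024 | 4096 | 16384 |
|---|---|---|---|---|
| $\operatorname{erf}\sqrt{a^3/96}$ | 0.007 | 0.058 | 0.436 | 1.000 |

As $N$ grows, a vanishing fraction of one period suffices to recognize the multisine. The quartic statistic $L$ does so.

### 6.2 Example 2: band-limited multisine

Assumption 2 cannot be dropped from Theorem 3. Let $S=1$ for $|\omega|\le\pi/3$ and $S=0$ elsewhere, which is the band used in the first example of Tiels and Schoukens (2014). Let $s(\omega)$ be the affine function of $\cos\omega$ that equals $-1$ at DC and $1$ at the highest excited line. With $\mathcal T_q$ the Chebyshev polynomial of degree $q$,
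$$\frac{1-\mathcal T_q(s(\omega))}{q^2\,(1-s(\omega))}$$
is the gain of a filter with $2q-1$ taps. It equals one at the highest line, and it is at most $CN/(q^2i)$ at the $i$th line below it.

If $q/\sqrt N\to\infty$, the other lines carry a vanishing share of the output power. The normalized output then converges in distribution to a single sinusoid. For this input, Gaussian equivalence thus already fails when $m/\sqrt N\to\infty$.

## 7 Conclusion

For a multisine with independent uniform phases, one explicit number determines, up to universal constants, how far the outputs of any finite filter bank are from Gaussian. For full-band spectra of bounded variation, multisines and Gaussian noise are interchangeable in total variation for all systems with memory $o(N^{2/3})$, and their expectations agree to $O(1/N)$ when the memory fades at an order above $3/2$. Both exponents are sharp for the flat spectrum. It remains open whether the order $2$ in Theorem 4(c) can be lowered.

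## References

Angst, J., & Poly, G. (2021). Variations on Salem–Zygmund results for random trigonometric polynomials: application to almost sure nodal asymptotics. *Electronic Journal of Probability*, 26.

Bally, V., & Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2442–2485.

Bubeck, S., & Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 2018, 588–606.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 319, 1–16.

Bussgang, J. J. (1952). *Crosscorrelation functions of amplitude-distorted Gaussian signals*. Technical Report 216, MIT Research Laboratory of Electronics.

Dyakonov, K. M. (2002). Differentiation in star-invariant subspaces I, II. *Journal of Functional Analysis*, 192, 364–409.

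Fang, X., & Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica*, 256, 241–258.

Heuberger, P. S. C., Van den Hof, P. M. J., & Wahlberg, B. (Eds.) (2005). *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer.

Ledoux, M., Nourdin, I., & Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25, 256–306.

Nourdin, I., & Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nourdin, I., & Peccati, G. (2015). The optimal fourth moment theorem. *Proceedings of the American Mathematical Society*, 143, 3123–3133.

Pintelon, R., & Schoukens, J. (2012). *System Identification: A Frequency Domain Approach* (2nd ed.). Wiley-IEEE Press.

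Pintelon, R., Schoukens, M., & Lataire, J. (2020). Best linear approximation of nonlinear continuous-time systems subject to process noise and operating in feedback. arXiv:2004.02579.

Rácz, M. Z., & Richey, J. (2019). A smooth transition from Wishart to GOE. *Journal of Theoretical Probability*, 32, 898–906.

Salem, R., & Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91, 245–301.

Schetzen, M. (2006). *The Volterra & Wiener Theories of Nonlinear Systems*. Krieger.

Schoukens, J., Dobrowiecki, T., & Pintelon, R. (1998). Parametric and nonparametric identification of linear systems in the presence of nonlinear distortions – a frequency domain approach. *IEEE Transactions on Automatic Control*, 43, 176–190.

Schoukens, J., Lataire, J., Pintelon, R., Vandersteen, G., & Dobrowiecki, T. (2009). Robustness issues of the best linear approximation of a nonlinear system. *IEEE Transactions on Instrumentation and Measurement*, 58, 1737–1745.

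Tiels, K., & Schoukens, J. (2014). Wiener system identification with generalized orthonormal basis functions. *Automatica*, 50, 3147–3154. arXiv:1612.04558.

Wiener, N. (1958). *Nonlinear Problems in Random Theory*. Wiley.

## Appendix A. Bounds for the basis functions

Derivative bounds of the type (12) are known (Dyakonov, 2002). A short proof is included for completeness.

Put $\zeta=z^{-1}$ and $\Theta(\zeta)=\zeta\prod_l(\zeta-\xi_l^*)/(1-\xi_l\zeta)$. In the Hardy space $H^2$ of the disc, $\mathcal K=H^2\ominus\Theta H^2$ consists of the functions $p(\zeta)/\prod_l(1-\xi_l\zeta)$ with $\deg p\le n$. So the space
$$\mathcal K_2=H^2\ominus\Theta^2H^2=\mathcal K\oplus\Theta\mathcal K$$
contains $\mathcal K$ and the products of two of its elements. The squared moduli of an orthonormal basis of $\mathcal K_2$ sum to $2\psi$, which gives the first bound in (12).

Let $\mathsf D=\zeta\,d/d\zeta$. On the unit circle, $\mathsf D\Theta=\psi\Theta$. For $f\in\mathcal K$, the function $\bar\Theta f$ contains only negative powers of $\zeta$, and so does $\mathsf D(\bar\Theta f)=\bar\Theta(\mathsf Df-\psi f)$. Hence $\mathsf Df$ and $\psi f$ have the same projection on $\Theta H^2$. Also $\langle\mathsf D(\bar\Theta f),\bar\Theta f\rangle\le0$, so
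$$0\le\langle\mathsf Df,f\rangle\le\langle\psi f,f\rangle.$$

Split $\mathsf Df$ along $H^2=\mathcal K\oplus\Theta H^2$. The operator norm and the Frobenius norm of $\mathsf D$ on $\mathcal K$ are then at most $\sqrt2$ times those of multiplication by $\psi$ on $\mathcal K$. The latter two norms are at most $\psi_{\max}$ and equal to $\kappa$, respectively. The Frobenius bound is the third bound in (12). The operator bound, applied with $\Theta^2$ and $2\psi$ in place of $\Theta$ and $\psi$, is the second. ∎
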